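# Follow the Perturbed Leader for MDPs: Linear Values for Greedy Policies Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a linear optimization oracle suffices for online reinforcement learning if only the *greedy* policies are assumed to have linear action values. This assumption is weaker than both linear Bellman completeness and linear $Q^\pi$-realizability. The answer depends on the affine dimension $q$ of the action sets. With feature dimension $d$, horizon $H$ and norm bound $B$, our Follow-the-Perturbed-Leader (FTPL) algorithm has regret $\varepsilon T+(dHB/\varepsilon)^{O(q)}$ over $T$ episodes. It handles adversarial rewards, bandit feedback and unknown stochastic transitions, and it runs in polynomial time for any constant number of actions. Conversely, every algorithm needs $2^{\Omega(q)}$ oracle calls, even with deterministic transitions and fixed rewards. For explicitly listed actions, time polynomial in their number is impossible if learning sparse parities with noise is hard.

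The main difficulty is that only an unknown subspace of exploration rewards has linear values. We show that the distribution of suitably sampled edges of the next action polytope is linear in the current action, apart from edges that do not affect the optimal value. A calibration procedure turns these samples into a short list that contains the exploration rewards we need.

## 1 Introduction

In an episodic Markov decision process (MDP) with linear features, every state offers a set of actions in $\mathbb R^d$. The learner chooses one, receives a reward, and moves to a random next state. A *greedy policy* fixes one vector per layer and always takes the action with the largest inner product with it.

Greedy policies are the ones that a linear optimization oracle can execute. FTPL plays random greedy policies, and least-squares policy iteration (Lagoudakis and Parr, 2003) evaluates greedy policies. For their regressions to be well specified, it is enough that greedy policies have linear action values. We call this condition *greedy realizability*. Wei (2026) proved that FTPL with a data-dependent Gaussian perturbation solves adversarial linear bandits on arbitrary action sets, and asked for extensions to MDPs. We ask how far the oracle approach reaches under greedy realizability alone.

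Existing algorithms assume more, in one of two incomparable ways. *Linear Bellman completeness* requires the Bellman backup of every linear function to be linear (Zanette et al., 2020). Here Golowich and Moitra (2024a) obtained polynomial time for a constant number of actions, and Fan (2026) obtained time polynomial in the number of actions. *Linear $Q^\pi$-realizability* requires every policy to have linear action values. The published online algorithms for this class use intractable subroutines (Weisz et al., 2023; Mhammedi, 2025) or deterministic transitions (Ke et al., 2026). Greedy realizability follows from either condition. It provides neither linear backups of arbitrary exploration rewards nor linear values for arbitrary exploration policies.

We give an algorithm under greedy realizability, and lower bounds showing that the exponent in its cost is optimal up to logarithmic factors.

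**Table 1.** Comparison of results. $A$ is the number of actions per state and $q\le A-1$ is their affine dimension. "poly" is a polynomial in the problem parameters and the inverse accuracy.

| Method | Assumption | Rewards | Transitions | Computation |
|---|---|---|---|---|
| Liu et al. (2026) | linear MDP | adversarial | stochastic | polynomial in $A$ |
| Golowich and Moitra (2024a) | Bellman complete | fixed | stochastic | $\mathrm{poly}^{O(A)}$ |
| Fan (2026) | Bellman complete | fixed | stochastic | polynomial in $A$ |
| Mhammedi et al. (2026) | Bellman complete | fixed | deterministic | poly oracle calls |
| Ke et al. (2026) | $Q^\pi$-realizable | fixed | deterministic | polynomial in $A$ |
| **Theorem 10** | greedy realizable | adversarial | stochastic | $\mathrm{poly}^{O(q)}$ oracle calls |
| **Theorem 3** | greedy realizable | fixed | deterministic | $2^{\Omega(q)}$ calls necessary |
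| **Theorem 4** | greedy realizable | fixed | stochastic | not polynomial in $A$ (conditional) |

**Theorem 1 (Main result, informal).** *Under greedy realizability, FTPL with a learned Gaussian perturbation reaches average regret $\varepsilon$ using $(dHB/\varepsilon)^{O(q)}$ episodes and oracle calls. In the worst case, every algorithm needs $2^{\Omega(q)}$ of them. Under the sparse parity assumption, no algorithm runs in time $\mathrm{poly}(d,H,B,A)$, even for constant $\varepsilon$.*

Our aim is to locate the boundary of tractability. The regret rate is only $T^{1-\Omega(1/q)}$, and the constants in the exponents are large. The upper bound uses exact realizability and a finite state space, although the number of states does not appear in it. Appendix A discusses further related work and the origins of our tools.

## 2 Notation and Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_S=\sqrt{x^\top Sx}$. Expectation under a policy $\pi$ is $\mathbb E^\pi$. Its action values and state values are $Q^\pi$ and $V^\pi$, and a star marks the optimal ones. Without an argument, $V^\pi$ is the expected total reward.

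**Setting.** The MDP has finite layers $\mathcal S_1,\dots,\mathcal S_H$. Its initial distribution and transitions are fixed and unknown. Each state $s$ has a finite action set $\mathcal A_s$ in the unit ball of $\mathbb R^d$; we identify actions with their feature vectors. Every $\mathcal A_s$ has affine dimension at most $q$, where $q\ge1$.

At the current state, the learner may call the oracle
$$x_s(\theta)=\arg\max_{a\in\mathcal A_s}\langle a,\theta\rangle ,$$
which breaks ties lexicographically. It plays actions returned by the oracle. Running time counts oracle calls, real arithmetic operations and random draws. For the running time only, we assume that action coordinates are rationals with at most $\mathsf b$ bits.

An oblivious adversary fixes possibly noisy rewards $r_1,\dots,r_T$. Rewards are nonnegative and total at most one along any trajectory. The learner observes its trajectory and the rewards on it. Its regret is
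$$\mathrm{Reg}_T=\max_\pi\sum_{t=1}^TV_t^\pi-\mathbb E[\text{total reward collected}].$$

The greedy policy with parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_H)$ plays $x_s(\theta_h)$ at $s\in\mathcal S_h$. A *perturbed greedy policy* draws the $\theta_h$ independently of each other and of the trajectory.

**Assumption 1 (Greedy realizability).** For each reward $r_t$, each $\boldsymbol\theta$ and each $h$, there is $w_h^{\boldsymbol\theta}$ such that $Q^{\boldsymbol\theta}(s,a)=\langle a,w_h^{\boldsymbol\theta}\rangle$ for all $s\in\mathcal S_h$ and $a\in\mathcal A_s$.

**Assumption 2 (Boundedness).** For a known $B\ge1$, every $h$ and $w$ satisfy $\|w\|\le B\max_{s\in\mathcal S_h,\,a\in\mathcal A_s}|\langle a,w\rangle|$.

Assumption 2 is the normalization of Golowich and Moitra (2024a). Because the MDP is finite, each greedy policy is induced by an open set of parameters. It therefore suffices to verify Assumption 1 for almost every $\boldsymbol\theta$. In particular, Bellman completeness with linear rewards implies Assumption 1: differentiate the backup of $\max_a\langle a,\theta\rangle$ in $\theta$ and induct over layers.

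### 2.1 What remains linear

**Lemma 2.** *Fix a reward satisfying Assumption 1. Every perturbed greedy policy has linear action values with coefficients of norm at most $B$. Also $Q^\star(s,a)=\langle a,\theta_h^\star\rangle$ on layer $h$, with $\|\theta_h^\star\|\le B$. Moreover, there are subspaces $\mathcal U_h\subseteq\mathbb R^d$ and linear spaces $\mathcal F_h$ of functions on $\mathcal S_h$ such that:*

*(i) The function $s\mapsto\langle\theta_h^\star,x_s(\theta)-x_s(\theta')\rangle$ belongs to $\mathcal F_h$ for all $\theta,\theta'$.*

*(ii) If $f\in\mathcal F_h$ and $h\ge2$, then $\mathbb E[f(s_h)\mid s_{h-1},a_{h-1}]=\langle a_{h-1},u\rangle$ for some $u\in\mathcal U_{h-1}$ with $\|u\|\le B\|f\|_\infty$.*

*(iii) If $u\in\mathcal U_k$, $j\le k$, and $\pi$ is perturbed greedy on layers $j+1,\dots,k$, then $\mathbb E^\pi[\langle u,a_k\rangle\mid s_j,a_j]=\langle a_j,w\rangle$ for some $w$ with $\|w\|\le B\|u\|$.*

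The proof is in Appendix B. The learner does not know these spaces.

## 3 Adaptive Perturbation: Motivation and Central Ideas

### 3.1 High-dimensional action sets and obstacles

For linear bandits, the oracle removes all dependence on the size of the action set. Under greedy realizability, it cannot do so for MDPs.

**Theorem 3.** *Let $n$ be a positive multiple of $5$ and let $H\ge1$. There is a family of MDPs satisfying Assumptions 1 and 2, with deterministic transitions, fixed rewards, $V^\star\ge1/3$, and*
$$q=n,\qquad d=n+2,\qquad B=12\sqrt d,\qquad \mathsf b=\mathrm{poly}(n,H),$$
*that has the following property. For any learner using at most $N$ episodes and $N$ oracle calls, there is a member on which it ever observes a nonzero reward with probability at most $N(2e^{-n/50}+2^{-H})$.*

Listing the actions does not remove the obstacle. In the sparse parity problem, $V\subseteq[n]$ is an unknown set of size $k$. A sample is a uniform subset $S\subseteq[n]$ together with the parity of $|S\cap V|$, flipped with probability $1/4$. The best known algorithms take time $n^{\Theta(k)}$ (Valiant, 2015).

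**Assumption 3 (Sparse parity).** There is no constant $c$ such that, for every fixed $k$, some randomized algorithm recovers $V$ with probability $2/3$ in time $O(n^c)$.

**Theorem 4.** *Consider MDPs satisfying Assumptions 1 and 2, with fixed rewards, $V^\star\ge1/3$, and at most $A$ explicitly listed actions per state. Under Assumption 3, no algorithm running in time $\mathrm{poly}(d,H,B,A)$ observes a nonzero reward with probability at least $1/10$ in every such MDP.*

A learner with $\mathrm{Reg}_T\le T/6$ would observe a reward with probability at least $1/6$. Both theorems therefore bound the cost of low regret, and likewise the cost of finding and executing a near-optimal policy.

The proofs are in Appendix C. Both use a hidden scalar $z$ that stays bounded under uninformed play and grows geometrically under optimal play. The next action set depends on $z$ in a way that matters only for hard-to-find objectives. For large $z$ we use different action sets, chosen so that every greedy policy still has a value affine in $z$.

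### 3.2 Adaptive perturbation and sampled edges

Let $Z\sim\mathcal N(0,S)$ with $S\succ0$, and define
$$\Psi_s(\theta)=\mathbb E\max_{a\in\mathcal A_s}\langle a,\theta+Z\rangle,\qquad \mu_s(\theta)=\nabla\Psi_s(\theta)=\mathbb E\,x_s(\theta+Z).$$

**Lemma 5 (Stability).** *For every state $s$, all vectors $\theta,\theta',w,e$, and every $M>0$,*
$$\langle w,\mu_s(\theta)-\mu_s(Mw)\rangle\le\frac{2\|\theta\|}{M},\qquad |\langle e,\mu_s(\theta)-\mu_s(\theta')\rangle|\le\|e\|_{S^{-1}}\|\theta-\theta'\|.\tag{1}$$

The proof is in Appendix B. As in Wei (2026), the Fisher information $S^{-1}$ controls stability. We take $S=\beta^2\Lambda^{-1}$, where $\Lambda$ is a regularized design matrix. A regression error that is small in the $\Lambda$-norm is then harmless at *every* state, including states the learner has never visited. We can thus compete with the perturbed optimal policy.

It remains to ensure that this policy is nearly optimal. We must find the states where the perturbation is costly and collect data there. Planning is valid for exploration rewards in $\mathcal U_{h-1}$, so we need vectors from this unknown subspace.

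We obtain them from edges. As an objective moves along a generic line, its maximizer jumps along edges of the action polytope. Lemma 2(i) implies that the expected length of a jump in direction $\nu$ is linear in the preceding action whenever $\langle\theta_h^\star,\nu\rangle\ne0$. For such $\nu$, the vector
$$\mathbb E[a_{h-1}a_{h-1}^\top]^{-1}\,\mathbb E[a_{h-1}\mid\nu]$$
lies in $\mathcal U_{h-1}$, provided the inverse exists. This conditional expectation may be too complex to learn. We show that an efficiently computable *calibrated* predictor can take its place.

## 4 Algorithm Overview

Fix $\varepsilon\in(0,1]$. For a sufficiently large universal constant $C$, set
$$\delta=\frac{\varepsilon}{8dH},\qquad P=C\Big(\frac{3B}{\delta}\Big)^{q+4},\qquad M=P^{11},\qquad \beta=P^{-18},\qquad \lambda=P^{-164}.$$

Algorithm 1 builds a list of policies $\Pi_h$ and a matrix $\Lambda_h$ for each layer, without looking at rewards. The perturbation in layer $h$ is always a fresh draw
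$$Z_h\sim\mathcal N(0,\beta^2\Lambda_h^{-1}).$$

Every matrix estimate below is an empirical mean over fresh episodes, with Frobenius error at most $\lambda/P$. We write $\widehat\Sigma_h^\pi$ for the estimate of $\mathbb E^\pi[a_ha_h^\top]$.

A *spanner action* is a uniform draw from a $2$-approximate barycentric spanner of $\mathcal A_s$. This is a set of at most $d$ actions that expresses every action with coefficients in $[-2,2]$. It can be found with $\mathrm{poly}(d)$ oracle calls (Awerbuch and Kleinberg, 2004), working within the span of $\mathcal A_s$.

**Procedure Edge at $s\in\mathcal S_h$.** Draw $g\sim\mathcal N(0,2B^2I)$, draw $Z_h$, and draw a level $\ell$ uniformly from $[-1-\|g\|,1+\|g\|]$. The step function $\tau\mapsto\langle g,x_s(g+\tau Z_h)\rangle$ is nonincreasing on $[0,1]$. If it jumps across $\ell$, let $\Delta$ be the corresponding jump of $x_s$ and return $\nu=\Delta/\|\Delta\|$. Otherwise return $\nu=0$.

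**Procedure Check$(\pi)$ in stage $h$.** Extend $\pi$, a policy for the first $h-1$ layers, by a spanner action in layer $h$. It *passes* if
$$\operatorname{tr}(\Gamma^{-1}\widehat\Sigma_{h-1}^\pi)\le1\quad\text{and}\quad\operatorname{tr}(\Lambda_h^{-1}\widehat\Sigma_h^\pi)\le1 .$$
Otherwise append $\pi$ to $\Pi_h$, add the two estimates to $\Gamma$ and $\Lambda_h$ respectively, and restart the stage at Step 2.

**Algorithm 1: Learning the perturbation.** For stages $h=1,\dots,H$:

1. Let $\pi$ always take spanner actions. Set $\Pi_h=(\pi)$ and $\Lambda_h=\lambda I+\widehat\Sigma_h^\pi$. If $h=1$, end the stage. Otherwise set $\Gamma=\lambda I+\widehat\Sigma_{h-1}^\pi$ and $R=I$.
2. Define a random pair $(\nu,y)$: run a uniform member of $\Pi_h$, call Edge at $s_h$, and set $y=|\Pi_h|\Gamma^{-1}a_{h-1}$. Apply the procedure of Lemma 7, with norm $\|\cdot\|_R$ and accuracy $\sqrt\lambda$, to obtain $m_1,\dots,m_N$. Set $m_0=0$.
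3. For $i=0,\dots,N$, construct a policy $\pi^i$ by doing the following for $j=h-1,\dots,1$:
   - For each $\pi\in\Pi_j$, Check the policy that follows $\pi$ through layer $j$ and $\pi^i$ afterwards.
   - Let $\widehat J$ be the sum of the estimates of $\mathbb E[a_ja_{h-1}^\top]$ under these policies. Set $D=\Lambda_j^{-1}\widehat J$.
   - If $\|Dm_i\|>1$, add $D^\top D$ to $R$ and restart at Step 2.
   - Let $\pi^i$ play $x_s(MDm_i+Z_j)$ in layer $j$.
4. Check $\pi^0,\dots,\pi^N$. If all pass, end the stage.

**Algorithm 2: FTPL.** Reserve $T_0=P^{O(1)}$ episodes for Algorithm 1. Number the remaining episodes $t=1,\dots,T'$. Set $\eta=M/T'$ and $\widehat\Theta_{1,h}=0$. In episode $t$:

1. Let $\pi_t$ play $x_s(\eta\widehat\Theta_{t,h}+Z_h)$ in each layer $h$.
2. With probability $1-1/P$, run $\pi_t$.
3. Otherwise draw $h\in[H]$ and $\pi\in\Pi_h$ uniformly. Follow $\pi$ through layer $h$ and $\pi_t$ afterwards. If $Y$ is the reward collected from layer $h$ on, set $\widehat w_{t,h}=PH|\Pi_h|\Lambda_h^{-1}a_hY$.
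4. Set all unassigned $\widehat w_{t,h}$ to zero, and update $\widehat\Theta_{t+1,h}=\widehat\Theta_{t,h}+\widehat w_{t,h}$.

## 5 Regret Decomposition

The average reward over the last $T'$ episodes satisfies Assumption 1. Let $\theta_h^\star$ and $V^\star$ refer to this reward. Define the comparator $\widetilde\pi$ to play
$$x_s(\widetilde\theta_h+Z_h),\qquad \widetilde\theta_h\sim\mathcal N(\theta_h^\star,\delta^2I).$$
Note that $\mathbb E\|\widetilde\theta_h\|\le2B$. Let $w_{t,h}$ be the coefficient vector of $Q^{\pi_t}$ for reward $r_t$ in layer $h$. Conditional on the output of Algorithm 1, the performance difference identity bounds the regret by
$$T_0+\frac TP+T'(V^\star-V^{\widetilde\pi})+\sum_{h=1}^H\mathbb E\sum_{t=1}^{T'}\big\langle w_{t,h},\mu_{s_h}(\widetilde\theta_h)-\mu_{s_h}(\eta\widehat\Theta_{t,h})\big\rangle.\tag{2}$$
Here $s_h$ is drawn from $\widetilde\pi$, independently of $\widetilde\theta_h$ and of the learner's episodes. Section 6 bounds the third term, which is the cost of the perturbation. Section 7 bounds the fourth.

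## 6 Cost Analysis for the Learned Perturbation

Fix a reward satisfying Assumption 1 and a stage $h$. Put
$$\chi(\nu)=\langle\theta_h^\star,\nu\rangle^2/B^2\in[0,1].$$
The three lemmas in this section are proved in Appendices D and E.

### 6.1 Bounding the cost with edges

**Lemma 6 (Edges).** *Suppose $\Lambda_h\succeq\lambda I$. Edge can be implemented with $O(d\mathsf b+\log P)$ expected oracle calls, and its output satisfies the following.*

*(i) For every function $\kappa$, the function $s\mapsto\mathbb E[\chi(\nu)\kappa(\nu)\mid s]$ belongs to $\mathcal F_h$.*

*(ii) $\Pr(\nu\ne0\mid s)\le\beta\sqrt d\,\max_{a\in\mathcal A_s}\|a\|_{\Lambda_h^{-1}}$.*

*(iii) $V^\star(s)-\mathbb E\langle\theta_h^\star,x_s(\widetilde\theta_h+Z_h)\rangle\le3d\delta+P^2\sqrt{\mathbb E[\chi(\nu)\mid s]}$.*

Part (iii) is the only place where $q$ is used.

### 6.2 Finding and optimizing exploration rewards

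The next lemma produces a single list that works for every unknown vector $\vartheta$. If all tested moments of $y$ are small in some seminorm, then suitably weighted list elements are small in it too. The procedure does not need to know the seminorm.

**Lemma 7 (Calibrated list).** *Suppose we can sample $(\nu,y)\in\mathbb R^d\times\mathbb R^d$ with $\|\nu\|\le1$ and $\|y\|_R\le Y$, where $R\succ0$. In time polynomial in $d$, $Y$, $1/\zeta$ and the logarithm of the inverse failure probability, one can find $m_1,\dots,m_N$ with $\|m_i\|_R=1$ and the following property.*

*Fix any $\vartheta$ with $\|\vartheta\|\le1$. For a seminorm $p$, define*
$$y_\kappa=\mathbb E[\langle\vartheta,\nu\rangle^2\kappa(\nu)y],\qquad \rho(p)=\zeta+\sup_{\|\kappa\|_\infty\le1}p(y_\kappa),\qquad \rho_R=\rho(\|\cdot\|_R).$$
*There are weights $c_i\ge0$ such that, for every seminorm $p\le\|\cdot\|_R$,*
$$\Big\|\sum_ic_im_i-y_1\Big\|_R\le\zeta,\qquad \sum_ic_i\le d\rho_R,\qquad \sum_ic_i\,p(m_i)\le d^{3/2}\sqrt{\rho_R\,\rho(p)},$$
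*where $y_1$ corresponds to $\kappa\equiv1$.*

Call a run of Algorithm 1 *accurate* if all its estimates, including those inside Lemma 7, meet their tolerances. With $\Gamma$ at its final value in stage $h\ge2$, define
$$e(m,u)=\|m-u\|_\Gamma+\sqrt\lambda\|u\|,\qquad x^\star=\mathbb E^{\widetilde\pi}a_{h-1},\qquad x^i=\mathbb E^{\pi^i}a_{h-1}.$$

**Lemma 8 (Planning).** *In an accurate run, each stage has fewer than $P-2$ restarts, and $\lambda I\preceq\Gamma,\Lambda_h\preceq PI$. At the end of stage $h\ge2$, the following hold for every $u\in\mathcal U_{h-1}$.*

*(i) Every matrix $D$ used to update $R$ satisfies $\|Dm\|\le B\|u\|+P\lambda^{-1/2}e(m,u)$ for all $m$.*

*(ii) For $i=0,\dots,N$, we have $\langle u,x^\star\rangle\le\langle m_i,x^i\rangle+P^{-10}+P^{31}e(m_i,u)$.*

We will use two consequences of accuracy. Let $\Sigma$ be the sum of the true second moments whose estimates form $\Gamma$. Then $0\preceq\Gamma-\Sigma\preceq2\lambda I$, so
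$$\|w-\Gamma^{-1}\Sigma w\|_\Gamma\le2\sqrt\lambda\|w\|,\qquad \|\Gamma^{-1}\Sigma w\|\le3\|w\|.\tag{3}$$
The same holds for $\Lambda_h$ and its corresponding sum $\Sigma_h$. Also, a policy that passes Check satisfies
$$\mathbb E^\pi\|a_{h-1}\|_{\Gamma^{-1}}^2\le2,\qquad \mathbb E^\pi\|a_h\|_{\Lambda_h^{-1}}^2\le2,\tag{4}$$
and it continues to do so as the matrices grow.

**Theorem 9 (Cost of the perturbation).** *Algorithm 1 can be implemented with $P^{O(1)}$ episodes so that it is accurate with probability at least $1-1/P$. After an accurate run, $V^\star-V^{\widetilde\pi}\le\varepsilon/2$ simultaneously for all rewards satisfying Assumption 1.*

*Proof.* By Lemmas 7 and 8, the number of estimates, their ranges and their inverse tolerances are all $P^{O(1)}$. Hoeffding's inequality and a union bound give the first claim. We abort a run that exceeds the resulting budget.

For the second claim, we show that in every layer
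$$\mathbb E^{\widetilde\pi}\chi(\nu)\le P^{-6}.\tag{5}$$
Lemma 6(iii) and Jensen's inequality then give $V^\star-V^{\widetilde\pi}\le H(3d\delta+1/P)\le\varepsilon/2$.

The largest $\Lambda_h^{-1}$-norm of an action is at most $2d$ times the expected norm of a spanner action. For $h=1$, we have $\mathbb E\|a_1\|^2_{\Lambda_1^{-1}}\le d$ under the spanner policy, so Lemma 6(ii) bounds the left side of (5) by $2d^2\beta\le P^{-6}$. For $h\ge2$, the same reasoning and (4) give
$$\Pr{}^{\pi^i}(\nu\ne0)\le3d^{3/2}\beta\qquad\text{for all }i.\tag{6}$$

Apply Lemma 7 with $\vartheta=\theta_h^\star/B$. Let $\|\kappa\|_\infty\le1$. Lemmas 6(i) and 2(ii) provide $u_\kappa\in\mathcal U_{h-1}$, with $\|u_\kappa\|\le B$, such that
$$\mathbb E[\chi(\nu)\kappa(\nu)\mid s_{h-1},a_{h-1}]=\langle a_{h-1},u_\kappa\rangle .$$
The left side of (5) is $\langle u_1,x^\star\rangle$. Moreover $y_\kappa=\Gamma^{-1}\Sigma u_\kappa$, so (3) gives
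$$\|y_\kappa-u_\kappa\|_\Gamma\le2B\sqrt\lambda,\qquad \|y_\kappa\|\le3B.\tag{7}$$

We bound $y_\kappa$ in three seminorms.

*The norm of the list.* By Lemma 8(i) and (7), $\|Dy_\kappa\|\le B^2+3BP\le4BP$ for each of the fewer than $P$ matrices used in $R$. Hence $\rho_R\le P^2$ and $\sum_ic_i\le P^3$.

*Values of the computed policies.* Let $p_1(m)=\max_i|\langle m,x^i\rangle|\le\|m\|_R$. By (4), (6) and (7),
$$p_1(y_\kappa)\le3d^{3/2}\beta+3B\sqrt\lambda .$$
Thus $\rho(p_1)\le P\beta$, and Lemma 7 gives $\sum_ic_ip_1(m_i)\le P^{-7}$.

*Distance from the unknown subspace.* Let $U$ be the $\Gamma$-orthogonal projection onto $\mathcal U_{h-1}$, and let $p_2(m)=e(m,Um)$. This is a seminorm, and $p_2(m)\le2\|m\|_\Gamma\le P\|m\|_R$. By (7),
$$p_2(y_\kappa)\le p_2(u_\kappa)+4B\sqrt\lambda\le5B\sqrt\lambda .$$
Thus $\rho(p_2/P)\le2\sqrt\lambda$, and Lemma 7 gives $\sum_ic_ip_2(m_i)\le P^3\lambda^{1/4}=P^{-38}$.

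Now apply Lemma 8(ii) with $u=Um_i$ and sum with weights $c_i$:
$$\Big\langle U\sum_ic_im_i,\,x^\star\Big\rangle\le\sum_ic_i\big(p_1(m_i)+P^{-10}+P^{31}p_2(m_i)\big)\le3P^{-7}.$$
The remainder $u'=u_1-U\sum_ic_im_i$ lies in $\mathcal U_{h-1}$. It satisfies
$$\|u'\|_\Gamma\le\|u_1-y_1\|_\Gamma+\Big\|y_1-\sum_ic_im_i\Big\|_\Gamma\le P\sqrt\lambda .$$
Hence $e(0,u')\le2P\sqrt\lambda$, and Lemma 8(ii) with $m_0=0$ gives $\langle u',x^\star\rangle\le P^{-7}$. In total $\langle u_1,x^\star\rangle\le4P^{-7}$, which proves (5). ∎

## 7 Stability, Bias, and the Final Regret Bound

**Theorem 10.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$ and every $T$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\varepsilon T+(2dHB/\varepsilon)^{O(q)}.$$
*Its expected running time is $\mathsf b\,(2dHB/\varepsilon)^{O(q)}+T\,\mathrm{poly}(d,H)$.*

*Proof.* An inaccurate run contributes at most $T/P$, so condition on an accurate one. The estimators satisfy $\|\widehat w_{t,h}\|\le G:=P^3/\lambda$. We may assume $T'\ge G^2$, since otherwise the claim is trivial. Fix a layer $h$, a state $s$ and a value $\theta$ of $\widetilde\theta_h$. We drop the indices $h$ and $s$.

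*Stability.* Convexity and (1) give, for all $\theta'$ and $e$,
$$\Psi(\theta'+e)-\Psi(\theta')-\langle\mu(\theta'),e\rangle\le\langle e,\mu(\theta'+e)-\mu(\theta')\rangle\le P\|e\|^2/\beta .$$
Since $\Psi$ is convex and $1$-Lipschitz, we also have $\Psi(\theta')-\Psi(0)\ge\langle\mu(\theta),\theta'\rangle-2\|\theta\|$. Sum the first inequality along the iterates $\eta\widehat\Theta_t$ and apply the second to the last iterate. This yields
$$\sum_t\langle\widehat w_t,\mu(\theta)-\mu(\eta\widehat\Theta_t)\rangle\le\frac{2\|\theta\|T'}M+\frac{MPG^2}\beta .$$

*Bias.* The conditional mean of $\widehat w_t$ is $\bar w_t=\Lambda_h^{-1}\Sigma_hw_t$. By (3), $\|w_t-\bar w_t\|_{\Lambda_h}\le2B\sqrt\lambda$ and $\|\bar w_t\|\le3B$. Orthogonality of martingale increments gives
$$\mathbb E\|\eta\widehat\Theta_t\|\le3BM+MG/\sqrt{T'}\le4BM .$$
Therefore (1) implies
$$\mathbb E\langle w_t-\bar w_t,\mu(\theta)-\mu(\eta\widehat\Theta_t)\rangle\le\frac{2B\sqrt\lambda}\beta(\|\theta\|+4BM).$$

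Average over $s$ and $\theta$, and sum over layers. The last term of (2) is at most
$$HT'\Big(\frac{4B}M+\frac{12B^2M\sqrt\lambda}\beta\Big)+\frac{HMPG^2}\beta\le\frac TP+P^{O(1)}.$$
With Theorem 9, the regret is at most $\varepsilon T/2+3T/P+P^{O(1)}$. The running time follows from Lemmas 6–8. ∎

If rewards are fixed and $T\ge P^{O(1)}$, a uniformly chosen policy from the run is $2\varepsilon$-optimal in expectation. Taking $H=n$ in Theorem 3 shows that the exponential dependence on $q$ is necessary.

## 8 Open Problems

Three questions remain. First, can the cost be reduced to $2^{O(q)}\mathrm{poly}(d,H,B,1/\varepsilon)$, and is $\sqrt T$ regret efficiently attainable for fixed $q$? Second, Lemma 6(i) subtracts the values of nearly identical policies, so our proof gives no useful tolerance to misspecification. We do not know whether inverse-polynomial errors in Assumption 1 make the two-action problem hard. Third, it is open whether Theorem 4 can be strengthened to an exponential lower bound under a standard assumption.

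## AI Disclosure

The results and the text were produced by Claude, an AI system. The proofs have not been independently verified.

## A Other Related Work

**Algorithms.** The closest upper bound is that of Golowich and Moitra (2024a). They proved that Bellman completeness gives greedy policies linear values. Their bounded exploration bonus and their use of Gaussian anti-concentration on a small action set inspired Lemma 6(iii). Golowich and Moitra (2024b) used perturbed greedy policies and an FTPL actor in offline learning.

Step 3 of Algorithm 1 is a perturbed form of policy search by dynamic programming (Bagnell et al., 2003). The statewise decomposition (2) follows Even-Dar et al. (2009). The boosting loop in Lemma 7 is a multicalibration procedure (Hébert-Johnson et al., 2018). Predicting the preceding action from the next observation is related to the backward kinematics of Misra et al. (2020). Our new steps are the edge sampler and the use of calibration to list valid exploration rewards without a model class for edges.

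**Lower bounds.** Weisz et al. (2021) and Kane et al. (2022) proved hardness when only optimal values are linear. We share their idea of making the observable reward decay with depth, but we must preserve linearity for every greedy policy. Karimi and Tan (2025) proved NP-hardness for argmax policy classes whose features may differ from those representing the values. In our setting the two feature maps coincide.

## B Proofs of Lemmas 2 and 5

*Proof of Lemma 2.* By Assumption 2, $w_h^{\boldsymbol\theta}$ is unique and has norm at most $B$. It depends only on the parameters after layer $h$. Averaging gives the claim for perturbed greedy policies. Backward induction shows that the greedy policy with $\theta_h^\star=w_h^{\boldsymbol\theta^\star}$ is optimal.

Let $\mathcal U_h$ be the span of the differences $w_h^{\boldsymbol\theta}-w_h^{\boldsymbol\theta'}$. Let $\mathcal F_h$ be the span of the differences $V^{\boldsymbol\theta}-V^{\boldsymbol\theta'}$ on $\mathcal S_h$.

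For (i), compare two greedy policies that are both optimal after layer $h$. For (ii), subtract two Bellman equations. The immediate rewards cancel, leaving the coefficient $w_{h-1}^{\boldsymbol\theta}-w_{h-1}^{\boldsymbol\theta'}$. Extend by linearity.

For (iii), comparing policies that share the parameter $\theta$ in layer $k$ shows that $s\mapsto\langle u,x_s(\theta)\rangle$ lies in $\mathcal F_k$ for all $u\in\mathcal U_k$. Since $\mathcal F_k$ is finite-dimensional, it also contains averages over $\theta$. Apply (ii) and iterate down to layer $j$. The norm bounds in (ii) and (iii) follow by applying Assumption 2 to the final linear function. ∎

*Proof of Lemma 5.* The gradient $\mu_s$ is monotone and has norm at most one. Therefore
$$M\langle w,\mu_s(\theta)-\mu_s(Mw)\rangle\le\langle\theta,\mu_s(\theta)-\mu_s(Mw)\rangle\le2\|\theta\| .$$
Differentiating the Gaussian density gives $\mu_s(\theta)=\mathbb E[\max_a\langle a,\theta+Z\rangle\,S^{-1}Z]$. The maximum is $1$-Lipschitz in $\theta$, and $\mathbb E|\langle e,S^{-1}Z\rangle|\le\|e\|_{S^{-1}}$. This proves the second inequality. ∎

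## C Proofs of the Lower Bounds

### C.1 A common construction

Fix $v\in[-1,1]^{d-1}$ and $\alpha,\sigma\in(0,1]$. Call $\langle v,p\rangle$ the *height* of a point $p$. Assume some $p_0$ has height one and $\|p_0\|_1\le3$. Write $x_K(\theta)$ for the maximizer of $\theta$ over a finite set $K$.

Suppose that for each layer $h$ and each $z\ge0$, we have a finitely supported distribution $\mathcal D_h(z)$ over finite sets $K$, with three properties.

- **(a)** Every $p\in K$ has height in $[0,1+\alpha z]$ and satisfies $\|p\|_1\le3(1+\alpha z)$.
- **(b)** For almost every $\theta$, $\mathbb E\langle v,x_K(\theta)\rangle=\gamma_h(\theta)+\alpha z\gamma'_h(\theta)$, where $\gamma_h$ and $\gamma'_h$ do not depend on $z$.
- **(c)** For almost every $\theta$ near $v$, $\gamma_h(\theta)\ge1/3$ and $\gamma'_h(\theta)=1$.

Define an MDP with a memory vector, initially $\xi_0=0$. Put $z_h=\langle v,\xi_h\rangle$ and $L_h=\frac2\alpha((1+\sigma)^h-1)$. The state in layer $h$ is $(\xi_{h-1},K)$ with $K\sim\mathcal D_h(z_{h-1})$. Choosing $p\in K$ sets
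$$\xi_h=(1-\sigma)\xi_{h-1}+\frac{2\sigma}\alpha p,$$
and the feature vector of this choice is $\frac12\big(1,\xi_h/(3L_h)\big)$. The only reward is a Bernoulli variable with mean $z_H/L_H$ in the last layer.

To each layer, add unreachable single-action states whose actions produce the memories $0$ and $L_h(p_0\pm e_i)/2$, for all $i$. Close the state space under the transitions. It remains finite.

**Lemma 11.** *This MDP satisfies Assumptions 1 and 2 with $B=12\sqrt d$, and $V^\star\ge1/3$.*

*Proof.* We have $L_h=(1+\sigma)L_{h-1}+2\sigma/\alpha$. Property (a) and induction give $0\le z_h\le L_h$ and $\|\xi_h\|_1\le3L_h$. The added memories obey the same bounds. Hence features and rewards are valid.

A greedy policy chooses $x_K(\theta)$ regardless of the memory, where $\theta$ omits the constant coordinate. By (b),
$$\mathbb E[z_h\mid\xi_{h-1}]=\big(1-\sigma+2\sigma\gamma_h'(\theta)\big)z_{h-1}+\frac{2\sigma}\alpha\gamma_h(\theta).$$
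Backward induction shows that its action values are affine in $z_h$, and therefore linear in the features. By (c), parameters near $v$ achieve $\mathbb Ez_H\ge L_H/3$.

Finally, suppose $|\langle a,w\rangle|\le1$ on a layer. The added memory $0$ bounds the constant coordinate of $w$ by $2$ in absolute value. The pairs $L_h(p_0\pm e_i)/2$ bound every other coordinate by $12$. ∎

### C.2 Proof of Theorem 3

Choose $\omega\in\{\pm1\}^n$ uniformly. Set $v=(1/6,5\omega/6)$, $\alpha=2/3$, $\sigma=1$ and $p_0=(1,\omega/n)$. For $b\in\{\pm1\}^n$, let $\varrho(b)$ be the fraction of coordinates where $b$ differs from $\omega$. Define
$$K_0=\{(1,b/n):\tfrac25\le\varrho(b)\le\tfrac35\},\quad K_1=\{(1,b/n):\varrho(b)\le\tfrac35\},\quad K'=\{\tfrac32(-1,b/n):\varrho(b)\le\tfrac25\}.$$
Heights are $1-\frac53\varrho(b)$ on $K_0$ and $K_1$, and $1-\frac52\varrho(b)$ on $K'$. All lie in $[0,1]$.

Let $\theta$ have nonzero coordinates. Let $\varrho$ be the relative distance from $\omega$ to the sign vector of its last $n$ coordinates. Among sign vectors at a prescribed distance from $\omega$, the best objective value increases strictly until that distance reaches $\varrho$, and then decreases strictly. The maximizers over the three sets therefore have heights
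$$\gamma=1-\tfrac53\operatorname{clip}_{[2/5,3/5]}(\varrho),\qquad \gamma^+=1-\tfrac53\min\{\varrho,\tfrac35\},\qquad \gamma'=1-\tfrac52\min\{\varrho,\tfrac25\}.$$
In particular, $\gamma^+-\gamma=\frac53(\frac25-\varrho)_+=\alpha\gamma'$.

Let $\mathcal D_h(z)$ be concentrated on the Minkowski sum
$$(1-z)K_0+zK_1\quad(z\le1),\qquad K_0+\alpha zK'\quad(z>1).$$
Maximizers add under Minkowski sums, so (a)–(c) hold. Transitions are deterministic. The learner sees the memory and accesses the action set through the oracle. Each set has a constant first coordinate, so its dimension is at most $n$. Bit lengths grow by $O(\log n)$ per layer.

Compare this MDP with a null environment in which $K$ is always $\{(1,b/n):b\in\{\pm1\}^n\}$ and all rewards are zero. The null transcript is independent of $\omega$. By Hoeffding's inequality, all its oracle answers lie in $K_0$, except with probability $2Ne^{-n/50}$.

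When $z\le1$, a null answer in $K_0$ is also the lexicographic maximizer over $(1-z)K_0+zK_1$. Its height is at most $1/3$, so playing it keeps $z\le1$. The two transcripts can thus be coupled until the first nonzero reward. In each episode, that reward has probability at most $1/L_H\le2^{-H}$. Averaging over $\omega$ proves the theorem. ∎

### C.3 Proof of Theorem 4

**The action sets.** Fix $k$ and let $n$ be large. Set $\alpha=2^{-k-1}$, $\sigma=1/n$ and $H=\lceil n^{3/2}\rceil$. Each layer has its own block of $n$ coordinates and its own independent uniform secret $V_h\subseteq[n]$ of size $k$. Let $v$ be the concatenation of their indicator vectors.

Consider one block, with secret $V$. Fix $p_0=e_{j_0}$ for some $j_0\in V$. For $S\subseteq[n]$ and $S'\subseteq[n]\setminus V$, define
$$K_S=\{0\}\cup\{e_j:j\in S\},\qquad K'_{S'}=\{p_0\}\cup\{p_0-e_j+p:\ j\in V,\ p\in K_{S'}\}.$$
Let $\gamma(\theta)$ and $\gamma'(\theta)$ be the expected heights of their maximizers when $S$ and $S'$ are uniform. Assume $\theta$ has distinct nonzero coordinates. In $K'_{S'}$, only $p_0$ has nonzero height. Hence
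$$\gamma'(\theta)=\Pr_{S'}\Big[\min_{j\in V}\theta_j>\max_{p\in K_{S'}}\langle\theta,p\rangle\Big].$$

We claim that, for uniform $S$,
$$\mathbb E_S\big[(-1)^{|S\cap V|}\langle v,x_{K_S}(\theta)\rangle\big]=-2^{-k}\gamma'(\theta).\tag{8}$$
Split the expectation according to the winning coordinate $j\in V$. If another element of $V$ has a smaller parameter, its membership in $S$ remains a fair coin, so the term vanishes. The smallest element $j$ of $V$ wins exactly when $S\cap V=\{j\}$ and $e_j$ beats all of $K_{S\setminus V}$. This proves (8).

For $z\le1$, let $\mathcal D_h(z)$ return $K_S$, where
$$\Pr(S)=2^{-n}\Big(1-\frac z2(-1)^{|S\cap V|}\Big).\tag{9}$$
For $z>1$, it returns $(1+\alpha z)K_S$ with probability $1/(1+\alpha z)$, and $(1+\alpha z)K'_{S'}$ otherwise, with $S$ and $S'$ uniform. Equation (8) gives (b). Properties (a) and (c) are immediate, since $\gamma=1-2^{-k}$ near $v$. The parameters $d,H,B,A$ are all at most $n^3$.

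Distribution (9) can be sampled without knowing $V$. With probability $z$, draw noisy parity samples until one has label $1$, and use its set. Otherwise draw a uniform set.

**A successful learner must raise $z$.** Suppose the algorithm excluded by the theorem exists. On these MDPs it runs in time $N=n^{c_1}$, where $c_1$ does not depend on $k$. We cut it off after $N$ steps in every experiment below. Say that an episode *escapes* if $z_h>1$ for some $h$.

For $0\le h\le H$, let $\mathcal E_h$ be the following environment with zero rewards. Layers $j\le h$ use (9) with $z=\min\{z_{j-1},1\}$. Later layers use $K_S$ with uniform $S$. The true MDP agrees with $\mathcal E_H$ until the first escape or nonzero reward. A reward occurs before any escape with probability at most $N/L_H=o(1)$. Hence, in $\mathcal E_H$, some episode escapes with probability at least $1/20$.

Choose $i\in[N]$ uniformly, and let $\Phi$ indicate that episode $i$ takes place and escapes. Then $\mathbb E_{\mathcal E_H}\Phi\ge1/(20N)$.

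In $\mathcal E_0$, the secrets are independent of the transcript. Given the transcript, the choices in episode $i$ have height one independently, each with probability at most $k/n$. An escape requires at least $m=\lceil\alpha n/2\rceil$ such choices. Its probability is at most $(eHk/(nm))^m$, which is exponentially small. So for uniform $h\in[H]$,
$$\mathbb E_h\big[\mathbb E_{\mathcal E_h}\Phi-\mathbb E_{\mathcal E_{h-1}}\Phi\big]\ge\frac1{40NH}.\tag{10}$$

**The reduction.** Suppose we have a source of samples that are either noisy parities with unknown secret $V$, or have independent uniform labels. Draw $h$, $i$, and all secrets other than $V_h$. Simulate $\mathcal E_h$, using the source in layer $h$ after a uniformly random permutation of its coordinates. Later layers are uniform, and the features depend only on the chosen points, so the simulation does not need $V$. It realizes $\mathcal E_h$ for a parity source and $\mathcal E_{h-1}$ for uniform labels.

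We cannot compute $\Phi$. We can, however, compute its values $\Phi_0$ and $\Phi_1$ when the choice $p$ in layer $h$ of episode $i$ has height zero or one. Define
$$\psi_j=\Phi_0/k+(\Phi_1-\Phi_0)\mathbf 1\{p=e_j\}\in[-2,2],$$
taking $p=0$ if that choice is never made. Then undo the permutation on the indices. By construction, $\sum_{j\in V}\psi_j=\Phi$.

By (10), for every $V$, the mean of $\psi$ under the parity source differs from its mean under uniform labels by at least $1/(40kNH)$ in some coordinate. Repetition estimates both means. It distinguishes the two sources with error probability $n^{-2}$, using $O(k^2N^2H^2\log n)$ simulations.

Finally, replace coordinate $j$ of every sample by a fresh random bit. A parity source is unchanged if $j\notin V$, and it acquires independent uniform labels if $j\in V$. Testing each $j$ recovers $V$ in expected time $O_k(n^{c_2})$, where $c_2$ does not depend on $k$. Truncating the running time contradicts Assumption 3. ∎

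## D Proof of Lemma 6

We drop the layer index. Along the path $g+\tau Z$, a jump $\Delta$ at time $\tau$ satisfies $\langle Z,\Delta\rangle>0$ and
$$\langle g,\Delta\rangle=-\tau\langle Z,\Delta\rangle.\tag{11}$$
This proves the monotonicity used in Edge. Given $(g,Z)$, the jump is selected with probability $|\langle g,\Delta\rangle|/(2+2\|g\|)$.

**Part (i).** Consider the finitely many hyperplanes $(a-a')^\perp$, for distinct actions at any state of the layer. Almost surely, the path meets distinct hyperplanes at distinct interior times. Take a crossing with unit normal $\nu$, oriented along $Z$. Let $\theta^-$ and $\theta^+$ be parameters just before and after it. At every state,
$$x_s(\theta^+)-x_s(\theta^-)=l(s)\,\nu\qquad\text{for some }l(s)\ge0,$$
because the two actions tie at a point lying on no other hyperplane. By Lemma 2(i), $\langle\theta^\star,\nu\rangle\,l(\cdot)\in\mathcal F$.

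Given $(g,Z)$, this crossing contributes
$$\frac{|\langle g,\nu\rangle|}{2+2\|g\|}\,\chi(\nu)\kappa(\nu)\,l(s)$$
to the conditional expectation. This is a multiple of $\langle\theta^\star,\nu\rangle\,l(s)$ with a coefficient that does not depend on $s$. Sum over crossings and average over $(g,Z)$.

**Part (ii).** By (11),
$$\sum_\Delta|\langle g,\Delta\rangle|\le\langle Z,x_s(g+Z)-x_s(g)\rangle\le2\|Z\|_\Lambda\max_a\|a\|_{\Lambda^{-1}}.$$
Divide by $2$ and use $\mathbb E\|Z\|_\Lambda\le\beta\sqrt d$.

**Part (iii).** First,
$$V^\star(s)-\mathbb E\langle\theta^\star,x_s(\widetilde\theta)\rangle\le2\mathbb E\|\widetilde\theta-\theta^\star\|\le2d\delta .$$
The remaining loss is at most $\mathbb E\sum_\Delta|\langle\theta^\star,\Delta\rangle|$, summed over jumps of the path $\widetilde\theta+\tau Z$. Call a jump *flat* if $|\langle\widetilde\theta,\Delta\rangle|\le\|\Delta\|/P$.

*Flat jumps.* For an edge $e$ of $\operatorname{conv}\mathcal A_s$, let $l_e$ be its length and $\nu_e$ its unit direction. Let $W_e\subseteq\nu_e^\perp$ be the set of objectives maximized on the whole edge. With $\varphi$ the density of $\widetilde\theta$, define the continuous function
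$$\omega_e(y_0)=\int_{W_e}\varphi(y-y_0)\,dy .$$
By a change of variables, the time at which $\widetilde\theta+y_0+\tau z$ crosses $W_e$ has density $|\langle z,\nu_e\rangle|\,\omega_e(y_0+\tau z)$. Consequently,
$$\mathbb E\big\langle z,x_s(\widetilde\theta+y_0+tz)-x_s(\widetilde\theta+y_0)\big\rangle=\sum_el_e\langle z,\nu_e\rangle^2\int_0^t\omega_e(y_0+\tau z)\,d\tau .$$
For a unit vector $z$, Lemma 5 with $S=\delta^2I$ bounds the left side by $t/\delta$. Divide by $t$, let $t\downarrow0$, and sum over an orthonormal basis. We obtain $\sum_el_e\omega_e(y_0)\le d/\delta$ for every $y_0$.

By (11), a flat jump at time $\tau$ has $|\langle Z,\nu_e\rangle|\le1/(P\tau)$. Given $Z$, the expected total length of flat jumps is therefore at most
$$\frac d\delta\int_0^1\min\Big\{\|Z\|,\frac1{P\tau}\Big\}\,d\tau\le\frac d{\delta P}\big(1+\log(1+P\|Z\|)\big).$$
Since $\mathbb E\|Z\|\le\beta\sqrt{d/\lambda}\le P^{65}$, flat jumps contribute $O(Bd\log P/(\delta P))$ to the loss. This is at most $\delta$ when $C$ is large enough.

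*Other jumps.* For a starting point $\theta$, define
$$\Xi(\theta)=\mathbb E_Z\sum_\Delta\frac{|\langle\theta^\star,\Delta\rangle|}{\|\Delta\|}\,|\langle\theta,\Delta\rangle|,$$
where the sum runs over the jumps of $\theta+\tau Z$. Jumps that are not flat contribute at most $P\,\mathbb E\,\Xi(\widetilde\theta)$.

The function $\Xi$ depends only on the projection of $\theta$ onto the span of the action differences at $s$. This span has dimension at most $q$. On it, the density of $\widetilde\theta$ is at most
$$(\sqrt2B/\delta)^q\exp\big(\|\theta^\star\|^2/(2B^2)\big)\le(3B/\delta)^q$$
times the density of $g$. Here we used $\|x\|^2\le2\|x-\theta^\star\|^2+2\|\theta^\star\|^2$ for the projected vectors, and $\delta\le B$. The definition of Edge and Cauchy–Schwarz give
$$\mathbb E\,\Xi(g)=\mathbb E\big[(2+2\|g\|)\,|\langle\theta^\star,\nu\rangle|\,\big|\,s\big]\le5\sqrt d\,B^2\sqrt{\mathbb E[\chi(\nu)\mid s]} .$$
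Since $5\sqrt d\,B^2(3B/\delta)^q\le P$, part (iii) follows.

**Implementation.** Query $\tau=0$ and $\tau=1$. If their values bracket $\ell$, bisect while maintaining the bracket. After each step, query the parameter at which the two endpoint actions tie. If both are optimal there, they are consecutive on the path, and their difference is the required jump. This happens once the bracket is shorter than the smallest gap between jump times.

There are $2^{O(d\mathsf b)}$ action differences at $s$. Two nonparallel differences make an angle whose sine is at least $2^{-O(\mathsf b)}$. Given $Z$ and the crossing time of one hyperplane, the crossing time of the other is thus Gaussian with standard deviation at least $2^{-O(\mathsf b)}/\|Z\|$. By a union bound, the smallest gap is below $2^{-j}$ with probability at most $2^{O(d\mathsf b)-j}P^{65}$. Summing over $j$ bounds the expected number of calls. ∎

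## E Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Replacing $y$ by $R^{1/2}y$, we may assume $R=I$. For a predictor $f:\mathbb R^d\to\mathbb R^d$, put $\bar f=f/\|f\|$, using a fixed unit vector where $f=0$. Define
$$\psi_f(\nu)=(1,\bar f(\nu))\otimes\nu\otimes\nu,\qquad E_f=\mathbb E\big[(y-f(\nu))\,\psi_f(\nu)^\top\big].$$
Note that $\|\psi_f\|^2\le2$.

Start with $f=0$. From fresh samples, compute $\widehat E$ with $\|\widehat E-E_f\|_F\le\zeta/8$. Stop if $\|\widehat E\|_F\le\zeta/2$. Otherwise replace $f$ by the pointwise projection of $f+\frac14\widehat E\psi_f$ onto the ball of radius $Y$. This decreases $\mathbb E\|y-f(\nu)\|^2$ by at least
$$\tfrac12\langle\widehat E,E_f\rangle-\tfrac18\|\widehat E\|_F^2\ge\tfrac14\|\widehat E\|_F^2\ge\zeta^2/16 .$$
So there are at most $16Y^2/\zeta^2$ updates, and $f$ can be evaluated by replaying them. At termination, $\|E_f\|_F\le5\zeta/8$.

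Draw fresh samples $\nu_1,\dots,\nu_N$ and output $m_i=\bar f(\nu_i)$. By Hoeffding's inequality, a polynomial $N$ ensures
$$\Big\|\frac1N\sum_if(\nu_i)\psi_f(\nu_i)^\top-\mathbb E[y\,\psi_f(\nu)^\top]\Big\|_F\le\zeta.\tag{12}$$

Given $\vartheta$, set $c_i=\langle\vartheta,\nu_i\rangle^2\|f(\nu_i)\|/N$ and $W=\sum_ic_im_im_i^\top$. Applying the matrix in (12) to $(1,0)\otimes\vartheta\otimes\vartheta$ gives the first claim. Applying it to $(0,x)\otimes\vartheta\otimes\vartheta$, for $\|x\|\le1$, gives
$$\|Wx-y_\kappa\|\le\zeta,\qquad\text{where }\kappa(\nu)=\langle x,\bar f(\nu)\rangle .$$
Thus $\|Wx\|\le\rho_R$ and $p(Wx)\le\rho(p)$. In particular, $\sum_ic_i=\operatorname{tr}W\le d\rho_R$.

Write $p(m)=\max_{x\in X}\langle x,m\rangle$, where $X$ is a compact symmetric subset of the unit ball. A maximum-volume basis $(x_j)$ of $X$ within its span has at most $d$ elements. By Cramer's rule, $p(m)\le\sum_j|\langle x_j,m\rangle|$. For each $j$, Cauchy–Schwarz gives
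$$\sum_ic_i|\langle x_j,m_i\rangle|\le\sqrt{\operatorname{tr}W\cdot x_j^\top Wx_j}\le\sqrt{d\rho_R\,p(Wx_j)}\le\sqrt{d\rho_R\,\rho(p)} .$$
Summing over $j$ proves the last claim. ∎

*Proof of Lemma 8.* Inductively, $|\Pi_j|\le P-1$ for $j<h$, so every matrix $D$ has norm at most $P/\lambda$. After $n\le P-2$ restarts in stage $h$, we have $\Gamma,\Lambda_h\preceq PI$ and $R\preceq P^3\lambda^{-2}I$.

Each restart at least doubles $\det\Gamma\det\Lambda_h\det R$. This follows from $\det(I+W)\ge1+\operatorname{tr}W$ for $W\succeq0$. For an update of $R$, note that $\|m_i\|_R=1<\|Dm_i\|$. Therefore
$$2^n\le(P^5\lambda^{-4})^d=P^{661d},$$
so $n\le661d\log_2P<P-2$. This proves the first claim.

Consider a matrix $D=\Lambda_j^{-1}\widehat J$ computed at any time in the stage. Let $J$ be the exact sum that $\widehat J$ estimates, so $\|\widehat J-J\|\le\lambda$. For $u\in\mathcal U_{h-1}$, let $w$ be the vector given by Lemma 2(iii) for the rollout policy. Then $\|w\|\le B\|u\|$ and $Ju=\Sigma_jw$.

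All policies in this sum passed Check. Hence Cauchy–Schwarz, $\Sigma_j\preceq\Lambda_j$ and (4) give, for every $x$,
$$\|Jx\|_{\Lambda_j^{-1}}\le\Big(\sum_\pi\mathbb E\langle x,a_{h-1}\rangle^2\Big)^{1/2}\le\sqrt{2P}\,\|x\|_\Gamma .$$
Together with (3), this implies, for every $m$,
$$\|Dm-w\|_{\Lambda_j}\le\sqrt\lambda\|m\|+\sqrt{2P}\,\|m-u\|_\Gamma+2B\sqrt\lambda\|u\|\le P\,e(m,u).\tag{13}$$
The last step uses $\sqrt\lambda\|m\|\le e(m,u)$. Since $\Lambda_j\succeq\lambda I$, part (i) follows.

For (ii), take the matrix $D$ used by $\pi^i$ in layer $j$ during the final pass. The vector $\widehat w=Dm_i$ has norm at most one. Split $w=\widehat w+(w-\widehat w)$ and apply (1) and (13). At every state $s\in\mathcal S_j$,
$$\mathbb E\big\langle w,\mu_s(\widetilde\theta_j)-\mu_s(M\widehat w)\big\rangle\le\frac{4B}M+\frac{P(2B+M)}\beta\,e(m_i,u).$$
By the performance difference identity for the terminal reward $\langle u,a_{h-1}\rangle$, the quantity $\langle u,x^\star-x^i\rangle$ is at most $H$ times this bound. Finally, $\pi^i$ passed Check, so (4) gives $\langle u-m_i,x^i\rangle\le\sqrt2\,e(m_i,u)$. Substituting $M=P^{11}$ and $\beta=P^{-18}$ proves (ii). ∎
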